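\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\begin{document}

\title{Bandwidth Scanning against an Invader of Unknown Width: Bayesian Equilibrium without Linearizing the Detection Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garnaev and Trappe found the Bayesian equilibrium of a game between a spectrum Scanner and an Invader under two simplifications: the scanning algorithm is told the Invader's bandwidth, and the detection probability is replaced by the sum $x+y$ of the scanned and invaded widths. We remove both. The scanned width is public, the invaded width is private, and detection means that the two bands intersect. For every distribution of the invaded width, the value of the positioning game is a fractional bin packing number. Suppose that the bands are narrow and that the prior on the Invader's capability has a large enough uniform component on profitable widths, as specified by one explicit inequality. Then the full game, with linear rewards and costs, has an exact Bayesian equilibrium. Its widths are explicit and unique among all mixed equilibria, and the detection probability is exactly $(x+y)/(1+x)$. In this regime the widths depend continuously on the fine, whereas the linearized model can predict jumps. For arbitrary priors and widths we construct $\varepsilon$-equilibria for every $\varepsilon>0$.
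\end{abstract}

\section{Introduction}
Shared spectrum has to be policed, and a monitoring receiver covers only a small part of it at a time. Its operator (the Scanner) must decide how wide a band to scan and where to put it. An unauthorized user (the Invader) makes the same two decisions, and the capabilities of his radio are known only to him.

Garnaev and Trappe \cite{GT}, extending their work with Kung \cite{GTK}, modeled this conflict by two games. In the first, the widths $x$ and $y$ are known and the rivals choose positions. The optimal strategies are tilings, and the value is a step function $P(x,y)$ \cite[Theorem~1]{GT}. In the second, the rivals choose widths. After replacing $P(x,y)$ by $x+y$, the authors obtain an explicit Bayesian equilibrium \cite[Theorem~3]{GT}. They leave the non-linearized detection probability for future work.

The first game belongs to Ruckle's family of ambush games \cite{R}. Baston and Kikuta \cite{BK} reduced an infiltrator of given positive width to one of width zero. Interval games with a symmetric-difference payoff are solved in \cite{GL}, and adversarial monitoring of discrete channels is treated by online learning in \cite{SW}. We know of no solution of the scanning game in which the width is private.

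Putting $P$ back in place of $x+y$ would not provide one. The tiling that achieves $P(x,y)$ depends on $y$, which depends on the Invader's type, and any narrower Invader can hide in its gaps. We therefore analyze widths and positions together, and never disclose $y$ to the Scanner. The results are as follows.
\begin{itemize}
\item Theorem~\ref{t1} extends the value formula of \cite[Theorem~1]{GT} from one known width to every distribution of widths. Even with no prior, the Scanner can secure $0.591\,P(x,y)$ for all $y$ at once, and we find the best constant.
\item Theorem~\ref{t2} gives an explicit saddle point when the distribution has a large enough uniform component.
\item Theorem~\ref{t4}, the main result, replaces the linearized equilibrium of \cite[Theorem~3]{GT} by an exact one with unique widths. It requires condition (\ref{D}), which asks for narrow bands and a dispersed prior.
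\item Theorem~\ref{t5} gives $\varepsilon$-equilibria without that condition.
\end{itemize}

Several tools come from bin packing: the linear program of Gilmore and Gomory \cite{GG}, dual feasible functions \cite{Lu}, and the harmonic bound of Lee and Lee \cite{LL}. Perfect packing and its duality for general size distributions were developed by Rhee and Talagrand \cite{Rh,RT,RT2}. Sums of dependent uniform variables, including two-valued sums, were studied by Mao, Wang and Wang \cite{MWW}. Our Lemma~\ref{l1} is an explicit coupling of this kind, with an independence property that rules out ties.

Section~\ref{s2} describes the model. Sections~\ref{s3} and~\ref{s4} treat the first and second games. Section~\ref{s5} gives an example, Section~\ref{s6} discusses the scope of the results, and the Appendix contains the proofs.

\section{Formulation of the scanning problem}\label{s2}
The spectrum is $[0,1]$, and $0<a<b<1/2$. The Scanner uses a band $[t,t+x]\subseteq[0,1]$ and the Invader a band $[s,s+y]\subseteq[0,1]$, where $x,y\in[a,b]$. As in \cite{GT}, detection occurs exactly when these closed bands intersect. All strategies are Borel measurable.

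\subsection{The first game: positions}
Fix $x$ and a nonzero finite measure $\nu$ on $[a,b]$. The Scanner chooses a distribution $\sigma$ of $t$. For each $y$, the Invader chooses a distribution of $s$. If $\pi(y)$ is the resulting detection probability, the Scanner maximizes $\int\pi\,d\nu$ and the Invader minimizes it. The \emph{profile} of $\sigma$ is the detection probability that it guarantees:
\[
p_\sigma(y)=\inf_{0\le s\le 1-y}\sigma([s-x,s+y]).
\]
The first game of \cite{GT} is the case $\nu=\delta_y$. Its value can be written as
\[
P(x,y)=1/\max\{n\in\mathbb N: n(x+y)<1+x\}.
\]

\subsection{The second game: widths and positions}
The Invader privately knows his type $c\in[a,b]$, which has distribution $Q$. First the rivals simultaneously choose $x\in[a,b]$ and $y\in[a,c]$. Then $x$, a feature of the scanning equipment, becomes public. Finally they simultaneously choose positions. All choices may be randomized.

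If the detection probability is $\pi$, the payoffs are those of \cite{GT} with linear rewards and costs:
\begin{equation}\label{pay}
\begin{split}
v_I&=Uy(1-\pi)-F\pi-C_Iy,\\
v_S&=(F+Vy)\pi-Vy-C_Sx.
\end{split}
\end{equation}
Here $F\ge0$ is the fine and $U,V,C_I,C_S>0$. The prior in \cite{GT} is
\[
Q=(1-q_0)\delta_a+q_0\,q(c)\,dc,
\]
since an Invader whose reward is unrelated to bandwidth behaves like type $a$. We allow any $Q$.

A pair of strategies is an \emph{$\varepsilon$-equilibrium} if the gain from any deviation is at most $\varepsilon$ for the Scanner and for $Q$-almost every type. For $\varepsilon=0$ it is a \emph{Bayesian equilibrium}.

If the Invader's width is a random variable $Y$, then by (\ref{pay}) the Scanner evaluates positions as in the first game with
\begin{equation}\label{nu}
\nu(dy)=(F+Vy)\Pr(Y\in dy).
\end{equation}

\section{Equilibrium strategies for the first game}\label{s3}
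Put
\[
P_*(x,y)=\frac{x+y}{1+x},\qquad \beta=\frac{2b}{1+b},
\]
so that $P_*\le\beta<1$. A \emph{pattern} is a finite tuple $(y_1,\dots,y_n)$ of widths, repetitions allowed, with $\sum_iP_*(x,y_i)<1$. A function $p:[a,b]\to[0,1]$ is \emph{admissible} if $\sum_ip(y_i)\le1$ for every pattern. A \emph{packing} of $\nu$ is a measure $\mu$ on patterns with $\int\sum_i\delta_{y_i}\,d\mu=\nu$. Its total mass is denoted by $|\mu|$.

\begin{Theorem}\label{t1}
(a) A function $p:[a,b]\to[0,1]$ satisfies $p\le p_\sigma$ for some $\sigma$ if and only if it is admissible.

(b) For every $\nu$, the first game has the value
\[
W(x,\nu)=\max_p\int p\,d\nu=\inf_\mu|\mu|,
\]
where $p$ ranges over admissible Borel functions and $\mu$ over packings of $\nu$. The Scanner has an optimal strategy. So does the Invader if $\nu$ has finite support.

(c) For rational data and finitely supported $\nu$, computing $W(x,\nu)$ is NP-hard.
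\end{Theorem}

Part (a) determines how much the Scanner can lose by not knowing $y$. Let $k_1=1$, $k_{i+1}=k_i(k_i+1)$ and $h=\sum_i1/k_i=1.69103\ldots$

\begin{Corollary}\label{c1}
For every $x$ there is a $\sigma$ with $p_\sigma(y)\ge P(x,y)/h$ for all $y\in[a,b]$. No constant smaller than $h$ works for all $a,b,x$.
\end{Corollary}

In spite of part (c), many distributions have a simple solution. The \emph{sliding scan} draws $t$ uniformly from $[-x,1]$. If $[t,t+x]$ sticks out of $[0,1]$, it is shifted to $[0,x]$ or $[1-x,1]$, respectively.

Before the shift, every band of width $y$ is met with probability $P_*(x,y)$, and the shift can only add detections. It adds none if the band is \emph{regular}, meaning that its distance from each end of $[0,1]$ is either zero or greater than $x$. The band $[0,y]$ is regular, so the sliding scan has profile $P_*(x,\cdot)$.

We write $u_J$ for the uniform distribution on an interval $J$.

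\begin{Theorem}\label{t2}
Let $J\subseteq[a,b]$ be an interval of length $d>0$, let $r\ge2\lceil(x+b)/d\rceil+2$ be even, and let $w=\int P_*(x,y)\,\nu(dy)$.

(a) If $\nu\ge rw\,u_J$, then $W(x,\nu)=w$ and the sliding scan is optimal. The Invader has an optimal strategy that uses only regular bands and gives every scanned band the payoff $w$.

(b) The factor $r$ is sharp up to an additive constant. Take $x=b$, $J=[a,b]$ and the least allowed $r$. For every ratio $a/b\in(0,1)$ there are $b$ and $\nu$ with $\nu\ge(r-6)w\,u_J$ and $W(x,\nu)>w$.
\end{Theorem}

Apart from its uniform component, the measure in (a) is arbitrary. In particular it may have atoms, as the equilibrium distributions below typically do.

\section{Equilibrium strategies for the second game}\label{s4}
We first compute the best responses under the detection probability $P_*$. We then show when they solve the actual game, in which no formula for detection is assumed.

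\subsection{The best response strategies}
Substituting $\pi=P_*$ in (\ref{pay}), and averaging the Scanner's payoff over $Y$, gives
\begin{align*}
\bar v_I(x,y)&=(U-C_I)y-(F+Uy)P_*(x,y),\\
\bar v_S(x,Y)&=F-\frac{\E K(Y)}{1+x}-C_Sx,
\end{align*}
where $K(y)=(F+Vy)(1-y)$. Let $[z]_a^c$ be the point of $[a,c]$ nearest to $z$, and put
\[
L(x)=\frac{U-F-C_I(1+x)}{2U}.
\]

\begin{Theorem}\label{t3}
The payoffs $\bar v_I$ and $\bar v_S$ have the unique best responses
\begin{align*}
\BR_I^c(x)&=[L(x)]_a^c,\\
\BR_S(Y)&=\Bigl[\sqrt{\E K(Y)/C_S}-1\Bigr]_a^b.
\end{align*}
The function
\[
\Phi(x)=\frac1{(1+x)^2}\int K\bigl([L(x)]_a^c\bigr)\,Q(dc)
\]
is continuous and strictly decreasing on $[a,b]$. The only pair of mutual best responses is
\begin{equation}\label{eq}
\begin{split}
x_*&=\begin{cases}
a,&\Phi(a)\le C_S,\\
\Phi^{-1}(C_S),&\Phi(b)<C_S<\Phi(a),\\
b,&C_S\le\Phi(b),
\end{cases}\\
y_*(c)&=[L(x_*)]_a^c.
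\end{split}
\end{equation}
It depends continuously on $F,U,V,C_I,C_S$ and, in the weak topology, on $Q$.
\end{Theorem}

\subsection{Equilibrium strategies: dispersed priors}

\begin{Theorem}\label{t4}
Suppose that $Q\ge\theta u_J$ for an interval $J\subseteq[a,b]$ of length $d>0$ with $\sup J\le L(b)$, and that
\begin{equation}\label{D}
\theta>r\beta\,\frac{(F+Ub)(F+Vb)}{(F+Ua)(F+Va)},\quad
r=2\Bigl\lceil\frac{2b}d\Bigr\rceil+2.
\end{equation}

(a) The second game has a Bayesian equilibrium with the widths (\ref{eq}). The Scanner uses the sliding scan. After observing any $x$, the Invader uses the strategy of Theorem~\ref{t2}(a) for the measure (\ref{nu}) with $Y=y_*(c)$.

(b) In every Bayesian equilibrium, mixed widths allowed, almost surely $x=x_*$ and $y=y_*(c)$. Almost every type $c$ is detected with probability exactly $P_*(x_*,y_*(c))$.
\end{Theorem}

The hypothesis fits the situation that motivates \cite{GT}, in which the spectrum is much wider than one scan. Let $U>F+C_I$ and $q_0>0$, and let the density $q$ be bounded away from zero on some interval. Shrink $a$, $b$ and the types by a common factor. Then $r$ and $\theta$ stay fixed, the fraction in (\ref{D}) is at most $(b/a)^2$, $\beta$ tends to zero, and $L(b)$ has a positive limit. So the theorem applies once the factor is small enough.

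\subsection{Equilibrium strategies: arbitrary priors}

\begin{Theorem}\label{t5}
Let $Q$ and $0<a<b<1/2$ be arbitrary.

(a) For every $\varepsilon>0$, the second game has an $\varepsilon$-equilibrium in which the Scanner plays an exact best response. It is obtained from an equilibrium of a finite game.

(b) There is a pair of strategies with the widths (\ref{eq}) and the sliding scan in which every type plays an exact best response, and the Scanner can gain at most $4b^2(F+Vb)/(1-b^2)$ by deviating.
\end{Theorem}

\section{Numerical illustrations}\label{s5}
Take $U=V=1$, $C_S=0.4$, $C_I=0.1$ and $a=0.01$, as in \cite{GT}. Let $b=0.03$, $q_0=0.8$, $F\in[0.1,0.8]$, and let $q$ be uniform on $J=[a,b]$. Then $r=8$, $\theta=0.8$ and $L(b)>b$. The lower bound on $\theta$ in (\ref{D}) is below $0.66$, so Theorem~\ref{t4} applies. It gives $y_*(c)=c$ and
\[
x_*\approx\Bigl[\sqrt{(0.982F+0.01763)/0.4}-1\Bigr]_{0.01}^{0.03}.
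\]
In the linearized model the scanned width jumps from $a$ to $b$ at $F=0.382$. The exact width stays at $a$ until $F\approx0.398$ and then rises continuously, reaching $b$ at $F\approx0.414$.

\begin{center}
\begin{tabular}{|c|c|c|}\hline
$F$&linearized $x$&exact $x_*$\\\hline
0.38&0.010&0.010\\
0.39&0.030&0.010\\
0.40&0.030&0.013\\
0.41&0.030&0.025\\
0.42&0.030&0.030\\\hline
\end{tabular}
\end{center}

The scanning algorithm matters as well. Let $x=0.01$, and let type $c$ occupy $[0,c]$. The tiling of \cite{GT} detects him with average probability $0$ if it is built for width $b$, and $0.02$ if it is built for width $a$. The sliding scan guarantees $0.028/1.01\approx0.0277$.

\section{Discussion}\label{s6}
When the invaded width is private, scanning becomes dual to packing. Under the hypothesis of Theorem~\ref{t4}, the Invader's widths can be packed without waste. The steps of $P$ then disappear, and the Scanner's payoff is strictly concave in $x$. This is why the equilibrium has no jumps in that regime.

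Condition (\ref{D}) is sufficient, and we do not claim that it is necessary. It forces $b<1/15$, so it does not cover the value $b=0.3$ used in the illustrations of \cite{GT}. It also excludes a known type. In those cases we prove only Theorem~\ref{t5} for the second game, and exact existence and uniqueness remain open. We have not treated the variant in which $y$ is disclosed before the scan.

\section{Appendix}
We use the following observation twice. Let $\tau$ be a finite measure on bands whose width marginal is $\nu$. The Invader can draw his position from the conditional distribution of $\tau$ given $y$. The payoff of a scanned band is then the $\tau$-measure of the set of bands that meet it.

\subsection{Proof of Theorem~\ref{t1}}
A pattern satisfies $\sum_iy_i+(n-1)x<1$. Its \emph{layout} places bands of widths $y_1,\dots,y_n$ from $0$ to $1$ with equal gaps. For $n=1$ the layout is $[0,y_1]$. The gaps exceed $x$, so all the bands are regular and a scanned band meets at most one of them.

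(a) The layout shows that $p_\sigma$ is admissible, and hence so is any $p\le p_\sigma$.

Conversely, let $p$ be admissible. Put $H(0)=0$ and, for $0<z\le1+x$,
\[
H(z)=\sup\Bigl\{\sum_ip(y_i):\sum_i(x+y_i)<z\Bigr\},
\]
where the empty tuple is allowed. The function $H$ is nondecreasing, left-continuous and at most $1$. So there is a probability measure $\sigma'$ on $[0,1+x]$ with $\sigma'([0,z))=H(z)$.

Appending $y$ to a tuple gives $H(s+x+y)\ge H(s)+p(y)$ for $0<s\le1-y$. Also $H(z)\ge p(y)$ for $z>x+y$. Hence
\[
\sigma'([s,s+x+y])\ge p(y),\qquad 0\le s\le1-y.
\]
Draw $z$ from $\sigma'$. The band $[z-x,z]$ meets $[s,s+y]$ exactly when $z\in[s,s+x+y]$. Shifting it into $[0,1]$ loses no detection, so we obtain $\sigma$ with $p_\sigma\ge p$.

(b) By (a), the Scanner can guarantee $\int p\,d\nu$ for every admissible Borel $p$. Given a packing $\mu$, let $\tau$ be the $\mu$-integral of the counting measures of the layouts. This strategy concedes at most $|\mu|$. It remains to find an admissible $p$ with $\int p\,d\nu\ge B:=\inf|\mu|$.

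For a positive integer $N$, give width $y$ the integer size
\[
i_N(y)=\lfloor NP_*(x,y)\rfloor+1\le N.
\]
Consider the finite linear program that puts nonnegative weights on multisets of sizes with sum at most $N$. It must cover each size $i$ at least $\nu(i_N=i)$ times, and it minimizes the total weight. Items can be deleted, so some optimal cover is exact. Replace each item of size $i$ in this cover by a width drawn from $\nu$ conditioned on $i_N=i$. The result is a packing, so the optimum is at least $B$.

By duality there are prices $f_i\in[0,1]$ that sum to at most $1$ on each such multiset and satisfy $\sum_if_i\,\nu(i_N=i)\ge B$. Replacing $f_i$ by $\max_{j\le i}f_j$ preserves both properties. Then $p_N(y)=f_{i_N(y)}$ is nondecreasing in $y$.

By Helly's selection theorem, a subsequence of $(p_N)$ converges pointwise to some $p$, and $\int p\,d\nu\ge B$ by bounded convergence. Every fixed pattern has $\sum_ji_N(y_j)\le N$ for large $N$, so $p$ is admissible.

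If $\nu$ has finite support, only finitely many patterns can occur. The infimum $B$ is then attained, and the Invader has an optimal strategy.

(c) We reduce from the NP-complete problem \textsc{Partition}: given positive integers $e_1,\dots,e_n$ with $n\ge5$, decide whether $\sum_i\pm e_i=0$ for some signs. Put $D=1+n\sum_ie_i$, $A=2D(n+1)^{n+1}$ and
\[
z_i^\pm=A+D(n+1)^i\pm e_i,\qquad Z=\tfrac12\sum_i(z_i^++z_i^-).
\]
Then $A<z_i^\pm<A+A/(n+1)$ and $nA<Z<(n+1)A$. So a multiset of these numbers with sum $Z$ has exactly $n$ members. Its terms $\pm e_i$ add up to a multiple of $D$ of absolute value less than $D$, hence to zero. By uniqueness of expansions in base $n+1$, each index occurs once. Such multisets are therefore exactly the solutions of \textsc{Partition}.

Take $x=a=1/(2n+2)$ and $b=2/n$. Define $y_i^\pm$ by $P_*(x,y_i^\pm)=z_i^\pm/(Z+\frac12)$. These ratios lie in $(1/(n+1),2/n)$, so $y_i^\pm\in[a,b]$. Patterns correspond to multisets with sum at most $Z$.

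Let $\nu$ give each $y_i^\pm$ unit mass. The total size is $2Z$, so a packing of mass at most $2$ uses only multisets with sum $Z$. Conversely, a solution and its negative give a packing of mass $2$. Thus $W(x,\nu)\le2$ if and only if a solution exists.\cqfd

\subsection{Proof of Corollary~\ref{c1}}
The harmonic bound \cite{LL} states that $\sum_i1/\lfloor1/s_i\rfloor\le h$ whenever $s_i>0$ and $\sum_is_i\le1$. For a pattern, take $s_i=P_*(x,y_i)+\delta$ with $\delta>0$ small. Then $1/\lfloor1/s_i\rfloor=P(x,y_i)$. So $P(x,\cdot)/h$ is admissible, and Theorem~\ref{t1}(a) applies.

For sharpness, fix $n$ and take $x=a$ small and $b=(1-a)/2$. The range of $P_*(x,\cdot)$ is $[2a/(1+a),1/2]$, so there are widths with $P_*(x,y_i)=1/(k_i+1)$ for $i\le n$. These numbers sum to $1-1/k_{n+1}$, so the widths form a pattern. Since $P(x,y_i)=1/k_i$, any valid constant is at least $\sum_{i\le n}1/k_i$.\cqfd

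\subsection{Proof of Theorem~\ref{t2}}
Let $m$ be the midpoint of $J$.

\begin{Lemma}\label{l1}
Let $G>0$ and $\lambda\in[0,1)$, and let $r\ge2\lceil G/d\rceil+2$ be even. There are random variables $Z_1,\dots,Z_r$, each uniform on $J$, such that
\[
\sum_iZ_i-rm\in\{\lambda G,(\lambda-1)G\}.
\]
Moreover, conditionally on a random state with finitely many values, the pairs $(Z_1,Z_2),(Z_3,Z_4),\dots$ are independent, each pair has a constant sum, and $Z_1$ has no atoms.
\end{Lemma}

\emph{Proof.} For $0<\gamma\le d$, cut $\lfloor d/\gamma\rfloor$ disjoint cells of length $\gamma$ from $J$. They cover at least half of $J$, and all of it if $\gamma=d$. Let $R$ rotate each cell cyclically by $\lambda\gamma$ and fix the rest of $J$.

For $Z$ uniform on $J$, the pair $(R(Z),2m-Z)$ has uniform marginals. Its sum minus $2m$ is $\lambda\gamma$ if $Z$ is moved without wrapping around (state \emph{up}). It is $(\lambda-1)\gamma$ if $Z$ wraps around (\emph{down}), and $0$ if $Z$ is outside the cells (\emph{idle}). Mix this pair with the always idle pair $(Z,2m-Z)$. The three states can then be given probabilities $\alpha(1-\lambda)$, $\alpha\lambda$ and $1-\alpha$, where $\alpha=1/2$ is possible for every $\gamma$ and $\alpha=1$ is possible for $\gamma=d$. Call the result a $(\gamma,\alpha)$-pair.

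Write $G=\ell d+\gamma$ with $\ell=\lceil G/d\rceil-1$. Use $\ell$ pairs of kind $(d,1)$, two of kind $(\gamma,1/2)$, and $r/2-\ell-2$ always idle pairs. A fair coin selects which of the two $(\gamma,1/2)$-pairs is idle. An independent coin sets all non-idle pairs down with probability $\lambda$, and up otherwise. Given these states, draw the pairs independently from their conditional distributions.

Each pair has its correct state probabilities, so its marginals are uniform. The deviations of the sums add up to $\lambda G$ or $(\lambda-1)G$. Finally, conditioning a uniform variable on an event of positive probability creates no atoms.\cqfd

\begin{Lemma}\label{l2}
Let $r\ge2\lceil(x+b)/d\rceil+2$ be even, and suppose that $rP_*(x,m)\le1$. For $y\in[a,b]$ put
\[
\bar\jmath(y)=\frac{1-rP_*(x,m)}{P_*(x,y)}.
\]
There is a random family of regular bands such that every fixed scanned band almost surely meets exactly one of them. The family consists of $r$ bands whose widths are each uniform on $J$, and a random number of bands of width $y$, with mean $\bar\jmath(y)$.
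\end{Lemma}

\emph{Proof.} Apply Lemma~\ref{l1} with $G=x+y$ and with $\lambda$ the fractional part of $\bar\jmath(y)$. Then
\[
j=\bar\jmath(y)-\Bigl(\sum_iZ_i-rm\Bigr)\Big/G
\]
is a nonnegative integer with mean $\bar\jmath(y)$, and
\[
\sum_i(x+Z_i)+j(x+y)=1+x.
\]
So the bands of widths $Z_1,\dots,Z_r$ and $j$ bands of width $y$ reach exactly from $0$ to $1$ when separated by gaps of length $x$. Order them as $Z_1,y,\dots,y,Z_3,\dots,Z_r,Z_2$. All of them are regular.

A scanned band $[t,t+x]$ meets at least one of them. It meets two only if $t$ is the left end of a gap. Given the state, each such end is $Z_1$ plus a variable independent of $Z_1$, so it equals $t$ with probability zero.\cqfd

(a) Integrating $P_*(x,\cdot)$ against $\nu\ge rw\,u_J$ gives $rP_*(x,m)\le1$. If this inequality is strict, put
\[
\omega(dy)=\frac{(\nu-rw\,u_J)(dy)}{\bar\jmath(y)}.
\]
The mass of $\omega$ is $(w-rwP_*(x,m))/(1-rP_*(x,m))=w$. In the case of equality we have $\nu=rw\,u_J$ and $\bar\jmath=0$, and we put $\omega=w\delta_a$.

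Let $\tau$ be the $\omega$-integral of the expected counting measures of the families in Lemma~\ref{l2}. Its width marginal is $rw\,u_J+\bar\jmath\,\omega=\nu$. The bands meeting any given scanned band have $\tau$-measure $w$. The sliding scan guarantees $w$, so the two strategies form a saddle point. The construction is Borel in $(x,y)$, so the conditional distributions of $\tau$ can be chosen jointly Borel as well.

(b) Here $d=b-a$ and $0<r-6<4b/d-2=2(a+b)/d$. Write $1+b=n(a+b)+\rho$ with $n$ an integer and $0\le\rho<a+b$. Keeping $a/b$ fixed, choose $b$ so that $r\beta<1$ and $\rho/(a+b)$ is close enough to $1$ to give $r-6<2\rho/d$.

Let $\nu=(1-\theta)\delta_a+\theta u_J$, for which $w=(a+b+\theta d/2)/(1+b)$. By the intermediate value theorem, some $\theta\in(0,1)$ satisfies $\theta=(r-6)w$. A pattern has at most $n$ entries, so
\[
p(y)=\frac{a+b+\rho P_*(b,y)}{1+b}
\]
is admissible. Therefore
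\[
W(b,\nu)-w\ge\int p\,d\nu-w=\frac{\rho w-\theta d/2}{1+b}>0.
\]
\cqfd

\subsection{Proof of Theorem~\ref{t3}}
We have
\[
\frac{\partial\bar v_I}{\partial y}=\frac{2U(L(x)-y)}{1+x},\qquad
\frac{\partial\bar v_S}{\partial x}=\frac{\E K(Y)}{(1+x)^2}-C_S.
\]
Since $K>0$ on $[a,b]$, each payoff is strictly concave in the player's own width. This gives the best responses.

The function $y_c(x)=[L(x)]_a^c$ is continuous and piecewise linear, with slopes $0$ and $-C_I/(2U)$. The second slope occurs only where $L(x)\ge a>0$, and there $C_I/U<1/(1+x)$. Also $(\log K)'(y)\ge-1/(1-y)>-2$. So, away from the break points,
\[
\frac{d}{dx}\log K(y_c(x))<\frac1{1+x}.
\]
Thus $K(y_c(x))/(1+x)$ is positive and decreasing for every $c$, and $\Phi$ is strictly decreasing.

A width $x$ is the best response to $Y=y_c(x)$ exactly when $\Phi(x)=C_S$, or $x=a$ and $\Phi(a)\le C_S$, or $x=b$ and $\Phi(b)\ge C_S$. The unique solution is (\ref{eq}). The function $\Phi$ is jointly continuous in $x$ and the parameters. Hence a limit of solutions is a solution, and uniqueness gives continuity.\cqfd

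\subsection{Proof of Theorem~\ref{t4}}
(a) For $c\in J$ we have $c\le L(b)\le L(x_*)$, so $y_*(c)=c$. By (\ref{D}), the measure (\ref{nu}) satisfies
\[
\nu\ge\theta(F+Va)u_J\ge r\beta(F+Vb)u_J.
\]
For every $x\in[a,b]$ we have $\int P_*(x,y)\,\nu(dy)\le\beta(F+Vb)$. So Theorem~\ref{t2}(a) applies at every $x$.

Against the resulting Invader's strategy, any scanned band of any width $x$ earns exactly $\bar v_S(x,Y)$. This is greatest at $x_*$. Against the sliding scan of width $x_*$, a band of width $y$ earns at most $\bar v_I(x_*,y)$, with equality if it is regular. So a regular band of width $y_*(c)$ is optimal for type $c$.

(b) Take any Bayesian equilibrium. Let $\xi$ be the distribution of $x$, let $p_x$ be the profile of the scan used with width $x$, and let $Y$ be the Invader's width. The pair $(c,Y)$ is independent of $x$.

The quantity $\sigma([s-x,s+y])$ is upper semicontinuous in $s$. So the infimum defining a profile may be restricted to rational values of $s/(1-y)$. Consequently $p_x(y)$ is Borel in $(x,y)$, and the Invader can approach it with positions that are Borel in $x$.

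\emph{Step 1: a constraint on profiles.} Put
\[
g_x(y)=p_x(y)-P_*(x,y),\qquad \eta_x=-\int g_x\,du_J.
\]
Since $r\beta<\theta\le1$, Lemma~\ref{l2} applies at every $x$. The expected number of its bands that the scan meets is $1$, so
\[
r\int p_x\,du_J+\bar\jmath(y)p_x(y)\le1.
\]
Equality holds when $p_x$ is replaced by $P_*(x,\cdot)$. Subtracting, and multiplying by $P_*(x,y)$, gives
\[
(1-rP_*(x,m))\,g_x(y)\le rP_*(x,y)\,\eta_x,\qquad y\in[a,b].
\]
Averaging over $y\in J$ shows that $\eta_x\ge0$. It follows that $g_x\le\kappa\eta_x$, where $\kappa=r\beta/(1-r\beta)$. With $g=\int g_x\,\xi(dx)$ and $\eta=\int\eta_x\,\xi(dx)\ge0$, we obtain
\begin{equation}\label{g}
g\le\kappa\eta\ \text{ on }[a,b],\qquad \int g\,du_J=-\eta.
\end{equation}

\emph{Step 2: the equilibrium conditions.} Define $\hat x\in[a,b]$ by $(1+\hat x)^{-1}=\int(1+x)^{-1}\xi(dx)$. Since $P_*(x,y)=1-(1-y)/(1+x)$, the infimum of the detection probability at width $y$ is $P_*(\hat x,y)+g(y)$. By the Invader's optimality, almost surely he attains this infimum at $Y$, and
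\begin{equation}\label{inv}
Y\in\arg\max_{y\in[a,c]}\bigl\{\bar v_I(\hat x,y)-(F+Uy)g(y)\bigr\}.
\end{equation}
The Scanner's payoff is therefore
\[
\int\bar v_S(x,Y)\,\xi(dx)+\E[(F+VY)g(Y)].
\]
A sliding scan of width $x$ would earn at least $\bar v_S(x,Y)$, whatever positions the Invader takes. Hence
\begin{equation}\label{sc}
\begin{split}
&\E[(F+VY)g(Y)]\\
&\quad\ge\max_x\bar v_S(x,Y)-\int\bar v_S(x,Y)\,\xi(dx)\ge0.
\end{split}
\end{equation}

\emph{Step 3: $\eta=0$.} Put $\Lambda=(F+Ub)/(F+Ua)$ and $M=\Lambda\kappa\eta$. By (\ref{g}), $M-g(Y)\ge0$ for all types.

Let $c\in J$. Then $Y\le c\le L(\hat x)$, so $\bar v_I(\hat x,Y)\le\bar v_I(\hat x,c)$. Comparing $Y$ with $c$ in (\ref{inv}) gives $g(Y)\le\zeta g(c)$, where $\zeta=(F+Uc)/(F+UY)\in[1,\Lambda]$. Thus
\[
M-g(Y)\ge\zeta(\kappa\eta-g(c))\ge\kappa\eta-g(c)\ge0.
\]
Using (\ref{sc}), then $Q\ge\theta u_J$ and (\ref{g}), we get
\begin{align*}
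(F+Vb)\Lambda\kappa\eta&\ge\E[(F+VY)(M-g(Y))]\\
&\ge(F+Va)\,\theta\,(\kappa+1)\eta.
\end{align*}
Since $\kappa/(\kappa+1)=r\beta$, this contradicts (\ref{D}) unless $\eta=0$.

\emph{Step 4: the widths.} Now $g\le0$ everywhere, by (\ref{g}). So (\ref{sc}) forces $g(Y)=0$ almost surely. It also forces $\xi$ to be concentrated at the unique maximizer of $\bar v_S(\cdot,Y)$, so that $x=\hat x=\BR_S(Y)$.

By (\ref{inv}), $\bar v_I(\hat x,Y)\ge\bar v_I(\hat x,y)$ for all $y\in[a,c]$. Hence $Y=\BR_I^c(\hat x)$ almost surely. Theorem~\ref{t3} identifies the widths with (\ref{eq}), and $g(Y)=0$ gives the detection probability.\cqfd

\subsection{Proof of Theorem~\ref{t5}}
(a) Let $\delta=\varepsilon/U$ and $\mathcal Y=\{a,a+\delta,a+2\delta,\dots\}\cap[a,b]$. Let $\mathcal P(x)$ be the polytope of admissible functions that vanish outside $\mathcal Y$. It is determined by the tuples from $\mathcal Y$ with $\sum_iy_i+(n-1)x<1$. Such tuples have $n<1/a$, so only finitely many are involved. Thus $[a,b]$ splits into finitely many intervals, each containing its left end, on which $\mathcal P(x)$ is constant. Let $\mathcal X$ be the set of these left ends.

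Consider the following finite Bayesian game. The Scanner chooses $x\in\mathcal X$ and a vertex $p$ of $\mathcal P(x)$. The Invader's type is rounded down to $\mathcal Y$, and he chooses $y\in\mathcal Y$ not exceeding it. The payoffs are (\ref{pay}) with $\pi=p(y)$. Take a mixed equilibrium of this game. Let $p_x\in\mathcal P(x)$ be the conditional mean of $p$ given $x$, and let $\nu$ be the measure (\ref{nu}).

In the second game, let both rivals choose widths as in this equilibrium. The Scanner uses a scan with profile at least $p_x$, which exists by Theorem~\ref{t1}(a). After any $x$, the Invader uses the layouts of an optimal packing of $\nu$. The packing can be taken constant on each of the intervals above.

By Theorem~\ref{t1}(b), $W(x,\nu)=\max_{p\in\mathcal P(x)}\int p\,d\nu$. Moving $x$ to the left end of its interval preserves this value and does not raise the cost. So no deviation gives the Scanner more than his payoff in the finite game, and his strategy guarantees that payoff. It follows that, for each $x$ he uses, every width with $\nu(\{y\})>0$ is detected with probability exactly $p_x(y)$. Almost every type therefore receives its payoff from the finite game.

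Suppose that a type deviates to width $y$. His band contains a band of width $y'\in\mathcal Y$ with $y-\delta<y'\le y$, and $y'$ is available to the rounded type. Given $x$, he is detected with probability at least $p_x(y')$. By (\ref{pay}), he earns at most $U\delta=\varepsilon$ more than $y'$ earns in the finite game.

(b) After observing $x$, let type $c$ choose uniformly from the layout of $N=1/P(x,y)$ copies of $y=y_*(c)$. These bands are regular, so this is a best response to the sliding scan of width $x_*$.

Any scanned band of width $x$ detects him with probability at most $1/N$. Since $(N+1)P_*\ge1$, where $P_*=P_*(x,y)$, we have
\[
\frac1N-P_*\le\frac{P_*^2}{1-P_*}\le\frac{\beta^2}{1-\beta}=\frac{4b^2}{1-b^2}.
\]
So a deviation to $x$ earns at most $\bar v_S(x,Y)+4b^2(F+Vb)/(1-b^2)$. The Scanner's actual payoff is $\bar v_S(x_*,Y)\ge\bar v_S(x,Y)$, which proves the bound.\cqfd

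\end{document}
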